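\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CR}{CR}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{C^*(\ell_1^d)}
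\newenvironment{interpretation}
  {\begin{quote}\small\textit{Interpretation.}}{\end{quote}}

\title{\textbf{Bellman Search in High Dimension:}\\
The Sharp Constant and Asymptotic Rigidity of Hyperplane Search in $\ell_1^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher leaves the origin of $\ell_1^d$ in order to reach an affine hyperplane of unknown position. Both the length travelled and the distance to the hyperplane are measured in the $\ell_1$ norm. We prove that the optimal deterministic competitive ratio is $(\beta+o(1))d$ as $d\to\infty$, where
\[
\beta=\min_{s>1}\frac{s(1+s)}{\log s}=8.5697\ldots
\]
The upper bound comes from a self-similar path generated by one segment, an exponentially growing Petrie polygon of the cube.

The lower bound holds for all paths. Ramsey's theorem splits almost all coordinates of a competitive path into groups of five which, up to a small error, perform the same motions in turn. On such a group, explicit normals bound the guaranteed distance in terms of two numbers, and a potential function solves the resulting scalar problem.

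We also analyse near-equality. If $d$ is large and the ratio divided by $d$ is close to $\beta$, then nearly all coordinates, at nearly all scales, are close in $L^1$ to a geometrically growing square wave, and the switching times of these waves equidistribute in logarithmic time. Exponential oscillation, proposed by Koch as the mechanism of Euclidean hyperplane search, is thus asymptotically forced in $\ell_1$. We do not determine the Euclidean constant, or the exact value in a fixed dimension $d\ge2$.
\end{abstract}

\section{Introduction}
\subsection{The problem and the sharp constant}
A \emph{strategy} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\ell_1^d$ with $\gamma(0)=0$. A target is a hyperplane
\[
\Pi(u,D):=\{x\in\R^d:\ip{u}{x}=D\},\qquad \norm{u}_\infty=1,\quad D>0,
\]
whose $\ell_1$ distance from the origin is $D$. Writing $T_\gamma(u,D)$ for the hitting time of $\Pi(u,D)$, we set
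\[
\CR(\gamma):=\sup_{u,D}\frac{T_\gamma(u,D)}{D},\qquad \val:=\inf_\gamma\CR(\gamma).
\]
All normals and all distances are allowed.

The same problem makes sense in every finite-dimensional normed space, and Koch \cite[Corollary~6.3]{Koch} proved that its value is always approached by repeating one cell at all scales. That theorem leaves open what the cell looks like. In Euclidean space, Koch proposed that the zigzag on the line and the spiral in the plane continue in higher dimension as precessing exponential oscillators \cite{Koch,KochHigh}. No such path has been proved optimal. In high Euclidean dimension the published results give the order $d^{3/2}$, but not the leading constant.

We determine the leading constant in $\ell_1^d$, and the behaviour of the coordinates of every strategy that attains it. Let $Q=1.8350\ldots$ be the unique solution greater than $1$ of
\begin{equation}
(1+2Q)\log Q=1+Q,\qquad\text{and put}\qquad
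\beta:=\frac{Q(1+Q)}{\log Q}=Q+2Q^2=8.5697\ldots
\label{eq:constants}
\end{equation}
This $Q$ minimizes $s(1+s)/\log s$ over $s>1$. Our main result, Theorem~\ref{thm:main}, states that, as $d\to\infty$,
\[
\beta d-O\!\left(\frac{d}{\log\log\log d}\right)\le\val<\beta d+\frac12 .
\]
To our knowledge, this is the first sharp asymptotic constant for search among all hyperplanes in a family of spaces of growing dimension. Theorem~\ref{thm:rigidity} adds that, in any asymptotically optimal strategy, a typical coordinate is approximately constant between switches, is multiplied by $-Q$ at each switch, and switches at times in geometric progression with ratio $Q$.

\subsection{Lineage and closest results}
Table~\ref{tab:history} lists the earlier work on which this question rests.

\begin{table}[ht]
\centering\small
\caption{Earlier results and what they leave open.}
\label{tab:history}
\begin{tabularx}{\textwidth}{@{}p{1.4cm}p{3.5cm}X X@{}}
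\toprule
Year & Reference & Contribution & Left open there\\
\midrule
1957 & Isbell \cite{Isbell} & Search for a line at known distance. & Unknown distance.\\
1970--74 & Beck--Newman; Gal \cite{BeckNewman,Gal} & Exact ratios on the line and on $n$ rays. & A continuum of normals.\\
1993 & Baeza-Yates et al.\ \cite{BCR} & Planar search; the spiral conjecture. & Optimality of the spiral.\\
1998 & Kao et al.\ \cite{KMSY} & Several robots on rays, with total distance as cost. & Normals involving several coordinates.\\
2021--22 & Antoniadis et al.; Bansal et al.; Nazarov \cite{Antoniadis,Bansal,GhomiWenk} & The order $d^{3/2}$ in Euclidean space. & A leading constant; the shape of good paths.\\
2026 & Koch \cite{Koch,KochHigh} & Cell theorem; computability of the Euclidean values; oscillator candidates. & Optimality of a candidate in high dimension.\\
2026 & Temerev \cite{TemerevLower,TemerevSpiral} & A scheduling lower bound; a computer-assisted proof of the spiral conjecture. & Dimensions above two.\\
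\bottomrule
\end{tabularx}
\end{table}

Two of these results apply directly to $\ell_1^d$. Gal's strategy on the $2d$ half-axes gives $\val\le(4e+o(1))d$. Regarding the coordinates as $d$ robots on $2d$ rays, the deterministic bound of \cite{KMSY} gives $\val\ge d+2(d+1)^{d+1}/d^d\sim(2e+1)d$. These constants are about $10.87$ and $6.44$, so neither is the right one.

Three ideas in the proof are borrowed. Averaging projected speeds against $dt/t$ comes from Temerev \cite{TemerevLower}. Using Ramsey's theorem to find indices that behave alike in every order-preserving position is the idea behind the spreading models of Brunel and Sucheston \cite{BrunelSucheston}. Potential functions are standard in online analysis, and one also closes the proof in \cite{TemerevSpiral}.

\subsection{Contributions and their logical status}
\begin{description}[leftmargin=3em,labelwidth=2.4em]
\item[C1.] An explicit strategy in $\ell_1^d$ of ratio less than $\beta d+1/2$, for every $d$ (Proposition~\ref{prop:petrie}).
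\item[C2.] An asymptotically matching lower bound for arbitrary deterministic strategies. It uses only normals with at most five nonzero entries (Theorem~\ref{thm:window}).
\item[C3.] A rigidity theorem for the coordinates of asymptotically optimal strategies (Theorem~\ref{thm:rigidity} and Corollary~\ref{cor:phases}).
\end{description}
Part~I proves C1 and C2, and Part~II proves C3. No earlier result on search is used in the proofs. The few numerical inequalities needed are checked by hand in Appendix~\ref{app:numerics}.

\subsection{Overview of the argument}
\paragraph{Link 1: a one-segment cell.}
The searcher moves along the coordinate directions in cyclic order, reversing their signs after each round. Vertices one round apart lie on opposite rays. Averaging a vertex with a neighbour of its opposite cancels all coordinates but one; see Section~\ref{sec:petrie}.

\paragraph{Link 2: sweeps.}
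In a sweep, five coordinates execute the same motion one after another. The inradius of any union of sweeps is bounded in terms of the two largest; see Section~\ref{sec:sweeps}.

\paragraph{Link 3: from an arbitrary path to sweeps.}
If the ratio is $O(d)$, most coordinates have bounded normalized variation on a fixed range of scales. After rounding, each is a bounded list of events. Ramsey's theorem groups the coordinates into quintuples whose events form sweeps; see Section~\ref{sec:ramsey}.

\paragraph{Link 4: the scalar problem.}
A potential function shows that sweeps must spend at least $\beta$ per coordinate and per unit of logarithmic time; see Section~\ref{sec:potential}. Summing over coordinates gives the theorem in Section~\ref{sec:main}.

The lower bound thus follows the chain
\[
\text{arbitrary path}\xrightarrow{\text{rounding + Ramsey}}\text{sweeps in }\R^5
\xrightarrow{\text{explicit normals}}\text{two records}\xrightarrow{\text{potential}}\beta .
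\]

\part{The sharp constant}

\section{A one-segment cell}
\label{sec:petrie}
Let $B_d=\conv\{\pm e_1,\dots,\pm e_d\}$ be the unit ball of $\ell_1^d$, and let $K_t:=\conv\gamma([0,t])$. The hyperplane $\Pi(u,D)$ has been met by time $t$ exactly when $\max_{x\in K_t}\ip ux\ge D$. Hence
\begin{equation}
\CR(\gamma)\le C\quad\Longleftrightarrow\quad (t/C)B_d\subset K_t\ \text{ for all }t>0 .
\label{eq:inradius}
\end{equation}
This is the $\ell_1$ form of \cite[Proposition~7.1]{Koch}.

Define $f_k$ for $k\in\Z$ by $f_k=e_k$ when $1\le k\le d$, and $f_{k+d}=-f_k$. For $q>1$ put
\[
V_k:=\sum_{j\le k}q^jf_j .
\]
The \emph{Petrie spiral} $\Gamma_q$ is the polygonal path through the points $V_k$, $k\in\Z$, traversed at unit speed. It starts at $\lim_{k\to-\infty}V_k=0$. Its edge directions follow those of the Petrie polygon of the cube \cite{Coxeter}.

\begin{proposition}[Ratio of the Petrie spiral]
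\label{prop:petrie}
For all $d\ge1$ and $q>1$,
\[
\CR(\Gamma_q)=(1+q^d)\left(1+\frac{q^d}{q-1}\right).
\]
For $q=Q^{1/d}$ this is less than $\beta d+1/2$.
\end{proposition}

\begin{proof}
Put $G=q^d$. Then $V_k=-GV_{k-d}$, and therefore, for $0\le a\le q^k$,
\begin{equation}
\frac{(V_{k-1}+af_k)+GV_{k-1-d}}{1+G}=\frac{af_k}{1+G},
\qquad
\frac{V_{k-1}+GV_{k-d}}{1+G}=-\frac{q^kf_k}{1+G}.
\label{eq:cancel}
\end{equation}
The point $V_{k-1}+af_k$ is reached at time $t=q^k/(q-1)+a$. At that time $K_t$ contains the two points \eqref{eq:cancel}. By the same identities for earlier edges, it contains $\pm q^jf_j/(1+G)$ for all $j<k$. The edges $k-d$ and $k$ serve the axis of $f_k$, and the edges between them serve the other axes. Thus
\[
K_t\supset\frac{a'}{1+G}B_d,\qquad a':=\min\bigl\{\max\{a,q^{k-d}\},\,q^{k-d+1}\bigr\}.
\]
If $a\le q^{k-d+1}$, then $t/a'\le G/(q-1)+1$. Otherwise $t\le q^{k+1}/(q-1)$ gives $t/a'\le G/(q-1)$. By \eqref{eq:inradius}, the ratio is at most the stated value.

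For equality, note that the functional $\ip{f_k}{\cdot}$ equals $-q^k/(1+G)$ at $V_{k-1}$, and that its earlier maximum is $q^{k-d}/(1+G)$. It exceeds this maximum only once $a>q^{k-d}$.

Finally, apply $1/(e^x-1)\le1/x-1/2+x/12$ with $x=(\log Q)/d$. For $q=Q^{1/d}$ this gives
\[
\CR(\Gamma_q)\le\beta d+(1+Q)\left(1-\frac Q2+\frac{Q\log Q}{12}\right)<\beta d+\frac12 ,
\]
by Appendix~\ref{app:numerics}.
\end{proof}

\begin{remark}
The spiral is the orbit of one segment under $q$ times the isometry $f_k\mapsto f_{k+1}$, so it is an equivariant cell in the sense of \cite[Corollary~6.1]{Koch}. The eigenvalues of this isometry are the $d$th roots of $-1$. The vertex sequence is therefore a superposition of $\lfloor d/2\rfloor$ discrete logarithmic spirals, together with a zigzag when $d$ is odd. For $d=1$ and $q=2$ it is the doubling strategy, of ratio $9$.
\end{remark}

\section{Sweeps and the two-record bound}
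\label{sec:sweeps}
In this section we work in $\R^5$ and write $\one=(1,1,1,1,1)$.

\begin{definition}
A \emph{sweep} consists of a base $z\in\R$, a displacement $R\in\R$, a compact interval $P$ containing $0$ and $R$, an orientation, and a \emph{size} $c>0$ such that
\begin{equation}
c\ge2\abs{P}-\abs R .
\label{eq:size}
\end{equation}
The set of points of a forward sweep is
\[
S=\{z\one+R(e_1+\dots+e_{j-1})+pe_j:\ 1\le j\le5,\ p\in P\}.
\]
For a backward sweep, the order of the five coordinates is reversed. The sweep \emph{starts} at $z\one$ and \emph{ends} at $(z+R)\one$. We use the same letter for a sweep and its set of points.
\end{definition}

A scalar walk from $0$ to $R$ with range $P$ has length at least $2\abs P-\abs R$. So if five equal coordinates perform the same walk of length $c$ in turn, they trace a sweep of size $c$.

For $0\le\lambda\le1$ define the normal
\[
u_\lambda:=\left(-\frac{1-\lambda}2,\,-\frac{1-\lambda}2,\,1,\,-\frac\lambda2,\,-\frac\lambda2\right),
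\qquad \norm{u_\lambda}_\infty=1,\qquad\ip{u_\lambda}{\one}=0 .
\]

\begin{lemma}[Five-coordinate normals]
\label{lem:normal}
Let $0\le\lambda\le1/2$ and $U=\{\pm u_\lambda,\pm u_{1-\lambda}\}$. Let $S$ be a sweep of size $c$ and displacement $R$.
\begin{enumerate}[label=(\roman*)]
\item Every $u\in U$ is at most $(1-\lambda)c$ on $S$.
\item Some $u\in U$ is at most $\lambda\abs R+(c-\abs R)/4$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $U$ is invariant under negation and under reversal of the coordinates. We may therefore assume that $S$ is forward and $R\ge0$. Write $P=[-o_-,R+o_+]$, so that \eqref{eq:size} reads $c\ge R+2o_-+2o_+$. On the five segments of $S$, the values of $u_\lambda$ are
\begin{equation}
-\frac{(1-\lambda)p}2,\qquad-\frac{(1-\lambda)(R+p)}2,\qquad
\lambda p-(1-\lambda)(R-p),\qquad\frac{\lambda(2R-p)}2,\qquad\frac{\lambda(R-p)}2,
\label{eq:five}
\end{equation}
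where $p\in P$. The values of $-u_{1-\lambda}$ form the same list in reverse order, with $p$ replaced by $R-p$.

For $p\in P$ we have $R\le\abs p+\abs{R-p}\le c$. Hence every entry of either list has absolute value at most $(1-\lambda)c$. This proves (i).

The substitution $p\mapsto R-p$ exchanges $o_-$ and $o_+$. For (ii) it thus suffices to bound \eqref{eq:five} when $o_+\le o_-$. In that case $o_+\le(c-R)/4$ and $o_-\le(c-R)/2$. The first two entries are at most $o_-/2$, the third is at most $\lambda R+o_+$, and the last two are at most $\lambda R+o_-/2$.
\end{proof}

Given a nonempty finite list of sweeps, let $a$ be the largest size. Let $b$ be the maximum of $a/3$ and the second largest size, where sizes are counted with multiplicity and a missing second size counts as $0$. We call $(a,b)$ the \emph{state} of the list, and put
\begin{equation}
m(a,b):=\frac{ab}{a+b}.
\label{eq:level}
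\end{equation}
Every state satisfies $1\le a/b\le3$.

\begin{proposition}[Two-record bound]
\label{prop:two}
If the convex hull of a list of sweeps with state $(a,b)$ contains $tB_5$, then $t\le m(a,b)$.
\end{proposition}

\begin{interpretation}
The guaranteed distance is controlled by the two largest sweeps, however many smaller ones are added. Identity \eqref{eq:cancel} produces exactly the value \eqref{eq:level} from two successive edges on the same axis.
\end{interpretation}

\begin{proof}
Take $\lambda=b/(a+b)\in[1/4,1/2]$, and let $u$ be given by Lemma~\ref{lem:normal}(ii) for a sweep of size $a$. Since $\lambda\ge1/4$, the normal $u$ is at most $\lambda a$ on that sweep. On all other sweeps it is at most $(1-\lambda)b$. Both bounds equal $m(a,b)$, whereas the maximum of $u$ on $tB_5$ is $t$.
\end{proof}

\section{From an arbitrary path to sweeps}
\label{sec:ramsey}
We use the finite Ramsey theorem in the following standard form \cite{GRS}. If the pairs of a set with at least $n^{5n}$ elements are coloured with $n\ge2$ colours, then some five elements have all their pairs of the same colour. For an integer $H\ge100$, put
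\begin{equation}
\eta:=\frac1H,\qquad L:=\lceil H^2e^H\rceil,\qquad
N(H):=H\,(2He^H+3)^L\,(4^L)^{5\cdot4^L}.
\label{eq:N}
\end{equation}
Thus $N(H)\le\exp\exp\exp(O(H))$. For a set $J$ of five coordinates, $x_J\in\R^5$ denotes the restriction of $x$ to $J$.

\begin{theorem}[Sweep decomposition]
\label{thm:decomposition}
Let $d\ge N(H)$, and let $x:[0,e^H]\to\ell_1^d$ be $9d$-Lipschitz with $x(0)=0$. At least $(1-10\eta)d$ coordinates can be partitioned into quintuples with the following property.

For each quintuple $J$ there are sweeps $S_1,\dots,S_M$, of sizes $c_1,\dots,c_M$, and times $0<t_1\le\dots\le t_M\le e^H$. The first sweep starts at $0$, and each later one starts where its predecessor ends. With $S_0=\{0\}$ and $t_0=0$:
\begin{enumerate}[label=(\alph*)]
\item If $k$ is the last index with $t_k\le t$, then $x_J(t)$ is within $\eta$, in the maximum norm, of a point of $S_k$. When $t\ge t_k+2\eta$, this point can be taken to be the end of $S_k$.
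\item For every $i\in J$ and every nonincreasing $\omega:[0,\infty)\to[0,\infty)$,
\[
\sum_{k=1}^Mc_k\,\omega(t_k+2\eta)\le\int_0^{e^H}\abs{x_i'(t)}\,\omega(t)\,dt .
\]
\end{enumerate}
\end{theorem}

\begin{interpretation}
The path is not modified, and no periodicity is assumed. The sweeps are already present in suitably chosen five-dimensional projections. A simultaneous motion of five coordinates appears as a long succession of small sweeps.
\end{interpretation}

\begin{proof}
\emph{1. Rounding.}
For each coordinate $i$, put $s_{i,0}=0$. Let $s_{i,a}$ be the first time after $s_{i,a-1}$, if there is one in $[0,e^H]$, at which $x_i$ differs from $x_i(s_{i,a-1})$ by $\eta$. We call $(i,a)$ an \emph{event}; it has time $s_{i,a}$ and step $\pm\eta$. The sum of the steps of $i$ with time at most $t$ differs from $x_i(t)$ by less than $\eta$.

A coordinate with more than $L$ events has variation greater than $He^H$. The total variation of all coordinates is at most $9de^H$. So there are at most $9\eta d$ such coordinates, and we discard them.

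\emph{2. Homogeneous quintuples.}
The \emph{type} of a remaining coordinate $i$ is the list of its steps together with the integers $\lfloor s_{i,a}/\eta\rfloor$. There are at most $(2He^H+3)^L$ types.

Order all events by time, breaking ties by the coordinate index, and denote this total order by $\prec$. Colour a pair $i<j$ of the same type by the way in which their two event lists interleave. This uses at most $4^L$ colours. Within each type, remove monochromatic quintuples for as long as possible. By Ramsey's theorem, at most $N(H)/H\le\eta d$ coordinates remain in total.

Fix one quintuple and relabel it $1,\dots,5$ in increasing order. It is \emph{homogeneous}: for $i<j$, whether $(i,a)\prec(j,b)$ depends only on $a$ and $b$.

\emph{3. Homogeneity forces sweeps.}
Call an index $a$ \emph{forward} if $(i,a)\prec(j,a)$ for $i<j$, and \emph{backward} otherwise. Put a \emph{cut} between $a$ and $a+1$ if $(i,a)\prec(j,a+1)$ for all $i$ and $j$. The cuts divide the indices into blocks, and all events of a block precede all events of the next block.

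Suppose there is no cut between $a$ and $a+1$. Then for some $i\ne j$,
\[
(i,a)\prec(i,a+1)\prec(j,a)\prec(j,a+1).
\]
If $i<j$, both indices are forward, and by homogeneity the display holds for all $i<j$. If $i>j$, both indices are backward, and it holds for all $i>j$. In particular, each block has a single orientation.

In a forward block, we claim that
\begin{equation}
(i,b)\prec(j,a)\qquad\text{whenever $i<j$ and $a\le b$ belong to the block.}
\label{eq:block}
\end{equation}
We argue by induction on $b-a$. The case $b=a$ is the definition of a forward index. For $b>a$, the previous paragraph and the induction hypothesis give $(1,b)\prec(2,b-1)\prec(3,a)$. Homogeneity extends this from the pair $(1,3)$ to all pairs $i<j$.

By \eqref{eq:block}, coordinate $1$ performs all the steps of the block, then coordinate $2$ does so, and so on. The steps are the same for all five, since they have the same type. Backward blocks are symmetric. Thus the $k$th block traces a sweep $S_k$, whose size $c_k$ is $\eta$ times the number of indices in the block.

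\emph{4. Times and costs.}
Let $t_k$ be the time of the first event of the $k$th block. If this block is forward and consists of the indices $a,\dots,b$, then equality of types and \eqref{eq:block} give
\[
s_{5,b}<s_{1,b}+\eta\le s_{2,a}+\eta<s_{1,a}+2\eta .
\]
The backward case is the same. All events of the block therefore have times in $[t_k,t_k+2\eta)$.

The events of time at most $t$ form an initial segment for $\prec$, so Step~1 gives (a). For (b), note that $x_i$ has variation at least $\eta$ on $[s_{i,a-1},s_{i,a}]$. If $a$ lies in the $k$th block, then $\omega\ge\omega(t_k+2\eta)$ on this interval. Now sum over $a$.
\end{proof}

\section{A potential for the two-record state}
\label{sec:potential}
Appending a sweep of size $c$ changes the state $(a,b)$ into
\begin{equation}
(a^+,b^+)=
\begin{cases}
(a,b),&c\le b,\\
(a,c),&b\le c\le a,\\
(c,a),&a\le c\le3a,\\
(c,c/3),&3a\le c .
\end{cases}
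\label{eq:update}
\end{equation}
Let $\psi(s):=s-1-\log s$, which is nonnegative and vanishes only at $s=1$. For $r\ge1$ put
\[
g(r):=\begin{cases}Q\,\psi(r/Q),&r\le Q,\\0,&r\ge Q.\end{cases}
\]
Then $0\le g\le g(1)<1$ and $rg'(r)=\min\{r-Q,0\}$. Define
\begin{equation}
\Phi(a,b):=(Q+Q^2)\log a+Q^2\log b+g(a/b).
\label{eq:Phi}
\end{equation}
The two logarithmic coefficients add up to $\beta$, so
\begin{equation}
\beta\log m(a,b)\le\Phi(a,b)\le\beta\log a+1 .
\label{eq:Phi-bounds}
\end{equation}

\begin{lemma}[Dissipation inequality]
\label{lem:potential}
Let $1\le a/b\le3$ and $c>0$, and put $r=a/b$ and $\rho=c/a$. Then
\[
\mathcal D:=\frac{c}{m(a,b)}-\Phi(a^+,b^+)+\Phi(a,b)\ge0 .
\]
If $a\le c\le3a$, then $\mathcal D$ is the sum of three nonnegative terms:
\begin{equation}
\mathcal D=\bigl[Q\psi(\rho/Q)-g(\rho)\bigr]+g(r)+Q^2\psi(r\rho/Q^2).
\label{eq:defect}
\end{equation}
If $b<c<a$ or $c>3a$, then $\mathcal D\ge\mathcal D_0$ for an absolute constant $\mathcal D_0>0$.
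\end{lemma}

\begin{interpretation}
The next sweep has to begin by time $m(a,b)$, so its cost against $dt/t$ is essentially at least $c/m(a,b)$. This cost pays for the increase of $\Phi$. There is no loss when the sizes form a geometric sequence of ratio $Q$.
\end{interpretation}

\begin{proof}
We have $c/m(a,b)=c/a+c/b=\rho+r\rho$. For $c\le b$ the state is unchanged, so $\mathcal D>0$.

\emph{1. The case $a\le c\le3a$.}
Here
\[
\mathcal D=\rho+r\rho-Q\log\rho-Q^2\log(r\rho)-g(\rho)+g(r).
\]
This equals \eqref{eq:defect}, because $(Q+2Q^2)\log Q=Q+Q^2$.

\emph{2. The case $b<c<a$.}
Put $s=a/c\in(1,3)$ and $y=c/b\le3/s$. The function $y-Q^2\log y$ decreases on $(0,Q^2]$, and $Q^2>3$. Therefore
\[
\mathcal D=\frac1s+y-Q^2\log y-g(s)+g(r)\ \ge\ F_1(s):=\frac4s-Q^2\log\frac3s-g(s).
\]
Since $Q+Q^2>5$, on $[1,3]$ we have
\[
s^2F_1'(s)\ge-4+(Q^2+Q)s-s^2\ge(s-1)(4-s)\ge0 .
\]
Thus $\mathcal D\ge F_1(1)$. By \eqref{eq:constants}, $F_1(1)=Q^2\psi(3/Q^2)>0$.

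\emph{3. The case $c>3a$.}
Since $g(3)=0$,
\[
\mathcal D=(1+r)\rho-\beta\log\rho-Q^2\log\frac r3+g(r).
\]
Minimizing over all $\rho>0$ gives
\[
\mathcal D\ge F_2(r):=\beta-\beta\log\frac{\beta}{1+r}-Q^2\log\frac r3+g(r).
\]
For $r\ge1$ we have $rF_2'(r)\ge\beta/2-Q^2+1-Q=1-Q/2>0$. Finally, by Appendix~\ref{app:numerics},
\[
F_2(1)=Q^2\log3+g(1)-\beta\left(\log\frac\beta2-1\right)>3.69+0.27-3.92>0 .
\]
We may take $\mathcal D_0=\min\{F_1(1),F_2(1)\}$.
\end{proof}

\section{The asymptotic value of hyperplane search in \texorpdfstring{$\ell_1^d$}{l1}}
\label{sec:main}
\subsection{Statements}
\begin{theorem}[Lower bound on a finite range of scales]
\label{thm:window}
Let $H\ge100$ be an integer and let $d\ge N(H)$. Suppose that a strategy in $\ell_1^d$ satisfies $T_\gamma(u,D)\le CD$ whenever $1\le D\le e^H$, $\norm u_\infty=1$, and $u$ has at most five nonzero entries. Then
\[
C\ge\left(\beta-\frac{200}{H}\right)d .
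\]
\end{theorem}

\begin{theorem}[Sharp constant]
\label{thm:main}
There is an absolute constant $A$ such that, for all sufficiently large $d$,
\[
\beta d-\frac{Ad}{\log\log\log d}\le\val<\beta d+\frac12 .
\]
In particular, $\val/d\to\beta$.
\end{theorem}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:petrie} and from Theorem~\ref{thm:window}, applied with the largest $H$ such that $N(H)\le d$.

\subsection{Proof of the lower bound}
\label{sec:proof}
We may assume $C\le9d$. Put $x(t):=\gamma(Ct)$ and apply Theorem~\ref{thm:decomposition}. Fix a quintuple $J$. Let $(a_k,b_k)$ be the state of $S_1,\dots,S_k$, and let $m_k$ and $\Phi_k$ be the corresponding values of $m$ and $\Phi$. Put
\[
\hat t_k:=(1-5\eta)\max\{1,t_k\},\qquad E:=\sum_{k=1}^M\frac{c_k}{\hat t_k}.
\]

\emph{1. Deadlines.}
For $1\le t\le e^H$, the hypothesis gives $\conv x_J([0,t])\supset tB_5$. An error of $\eta$ in each coordinate changes $\ip u{x_J}$ by at most $5\eta$ when $\norm u_\infty=1$. By (a), the last index $k$ with $t_k\le t$ is therefore at least $1$, and
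\begin{equation}
\conv(S_1\cup\dots\cup S_k)\supset(1-5\eta)tB_5,\qquad m_k\ge(1-5\eta)t .
\label{eq:service}
\end{equation}
The second assertion is Proposition~\ref{prop:two}. Let $k_0$ be the last index with $t_{k_0}\le1$. For $k>k_0$, letting $t\uparrow t_k$ yields
\begin{equation}
\conv(S_1\cup\dots\cup S_{k-1})\supset\hat t_kB_5,\qquad m_{k-1}\ge\hat t_k .
\label{eq:deadline}
\end{equation}

\emph{2. The cost of one quintuple.}
For $k>k_0$, let $\mathcal D_k$ be the quantity of Lemma~\ref{lem:potential} for the $k$th sweep. Define the \emph{defect}
\begin{equation}
\delta_k:=\frac{c_k}{\hat t_k}-\Phi_k+\Phi_{k-1}
=\left(\frac{c_k}{\hat t_k}-\frac{c_k}{m_{k-1}}\right)+\mathcal D_k .
\label{eq:delta}
\end{equation}
Both terms on the right are nonnegative. Put $\Delta:=\sum_{k>k_0}\delta_k$.

By \eqref{eq:Phi-bounds} and \eqref{eq:service} with $t=e^H$, we have $\Phi_M\ge\beta H-1$. Since $\beta\log a\le a+\beta(\log\beta-1)<a+10$ for all $a>0$, we also have
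\[
\Phi_{k_0}\le a_{k_0}+11\le\sum_{k\le k_0}\frac{c_k}{\hat t_k}+11 .
\]
Summing \eqref{eq:delta} over $k>k_0$ gives
\begin{equation}
E\ge\beta H-12+\Delta .
\label{eq:one-quintuple}
\end{equation}

\emph{3. The total budget.}
Write $E(i)$ and $\Delta(i)$ for these quantities in the quintuple containing $i$. Sums over $i$ run over the coordinates that belong to quintuples. Apply (b) with $\omega(t)=1/\max\{1,t\}$, and use $(1+2\eta)/(1-5\eta)\le1+8\eta$. Since $\norm{x'}_1\le C$,
\begin{equation}
\sum_iE(i)\le(1+8\eta)\int_0^{e^H}\frac{\norm{x'(t)}_1}{\max\{1,t\}}\,dt
\le(1+8\eta)C(1+H)\le C(H+10).
\label{eq:budget}
\end{equation}
On the other hand, by \eqref{eq:one-quintuple},
\[
\sum_iE(i)\ge(1-10\eta)d(\beta H-12)+\sum_i\Delta(i)\ge d(\beta H-98)+\sum_i\Delta(i).
\]
Using $10C\le90d$, we obtain
\begin{equation}
0\le\frac1{dH}\sum_i\Delta(i)\le\frac Cd-\beta+\frac{200}H .
\label{eq:master}
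\end{equation}
This proves Theorem~\ref{thm:window}.\qed

\subsection{Other conventions and known distance}
The lower bound does not depend on the purely multiplicative convention. Suppose that $T_\gamma(u,D)\le CD+C'$ for all $u$ and all large $D$. For every $\eps>0$, a sufficiently contracted copy of $\gamma$ then satisfies the hypothesis of Theorem~\ref{thm:window} with $C+\eps$.

The same tools give the asymptotic solution of Isbell's problem in $\ell_1^d$.

\begin{corollary}[Known distance]
The shortest path from the origin of $\ell_1^d$ that meets every hyperplane at distance $1$ has length $(4+o(1))d$. Ignorance of the distance therefore costs a factor tending to $\beta/4=2.142\ldots$
\end{corollary}

\begin{proof}
Visiting the points $\pm e_i$ along the axes takes length at most $4d$. Conversely, take such a path of length $\Lambda\le4d$, and let $d\ge N(H)$. Dilate it by $e^H$, parametrize it on $[0,e^H]$ at speed $\Lambda$, and apply Theorem~\ref{thm:decomposition}. As in \eqref{eq:service}, every quintuple has $m_M\ge(1-5\eta)e^H$.

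If $b_M=a_M/3$, then $m_M=a_M/4$. Otherwise $a_M$ and $b_M$ are the sizes of two sweeps, and $m_M\le(a_M+b_M)/4$. In both cases $\sum_kc_k\ge4m_M$. Now (b) with $\omega=1$ gives $\Lambda\ge4(1-5\eta)(1-10\eta)d$.
\end{proof}

\part{Rigidity of nearly optimal strategies}

\section{Exponential oscillation is forced}
\subsection{Statement}
For $\theta>0$, define the \emph{exponential square wave} of phase $\theta$ by
\[
w_\theta(t):=(-1)^n\theta Q^{n+2}\qquad\text{for }\theta Q^n\le t<\theta Q^{n+1},\quad n\in\Z .
\]
Since $w_{Q\theta}=-w_\theta$, these waves form a compact symmetric subset $\mathcal W$ of $L^1[0,1]$. For a strategy of ratio $C$, the $i$th coordinate at logarithmic scale $\tau$ is
\[
x_{i,\tau}(t):=e^{-\tau}\gamma_i(Ce^\tau t),\qquad0\le t\le1 .
\]

\begin{theorem}[Asymptotic rigidity]
\label{thm:rigidity}
For every $\eps>0$ there are $\sigma>0$ and an integer $H\ge100$ with the following property. Let $d\ge N(H)$, and let $\gamma$ be a strategy in $\ell_1^d$ with $C:=\CR(\gamma)\le(\beta+\sigma)d$. Then $x_{i,\tau}$ is within $\eps$ of $\mathcal W$ in $L^1[0,1]$ for all pairs $(i,\tau)\in\{1,\dots,d\}\times[0,H]$ outside a set of proportion at most $\eps$.
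\end{theorem}

Proportion refers to counting measure in $i$ and Lebesgue measure in $\tau$. By scale invariance, $[0,H]$ may be replaced by any interval of length $H$.

\begin{interpretation}
The cell theorem shows that some nearly optimal path is self-similar. In high-dimensional $\ell_1$, every nearly optimal path is approximately self-similar in most coordinates, with a prescribed factor and a prescribed waveform.
\end{interpretation}

\subsection{The equality case}
The potential will determine the sizes and times of the sweeps. The next lemma recovers their signs and bases.

\begin{lemma}[Extremal sequences of sweeps]
\label{lem:equality}
Let $\theta>0$. For $n\in\Z$, let $S_n$ be a sweep from $z_{n-1}\one$ to $z_n\one$ of size $c_n=(Q+Q^2)\theta Q^n$. Suppose that $z_n\to0$ as $n\to-\infty$, and that
\[
\conv\Bigl(\{0\}\cup\bigcup_{j\le n}S_j\Bigr)\supset\theta Q^{n+1}B_5\qquad\text{for every }n .
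\]
Then $z_n=-Qz_{n-1}$ and $\abs{z_n}=\theta Q^{n+2}$ for every $n$.
\end{lemma}

\begin{proof}
Fix $n$ and rescale so that $\theta Q^{n+1}=1$. With $\lambda=1/(1+Q)\in(1/4,1/2)$, we have
\[
\lambda c_n=(1-\lambda)c_{n-1}=1 .
\]
Let $R_n=z_n-z_{n-1}$. If $\abs{R_n}<c_n$, then $\lambda\abs{R_n}+(c_n-\abs{R_n})/4<1$. Lemma~\ref{lem:normal}, applied with a slightly larger $\lambda$, then gives a normal whose supremum on $\bigcup_{j\le n}S_j$ is less than $1$. This contradicts the hypothesis. Hence $\abs{R_n}=c_n$ for every $n$.

By \eqref{eq:size}, the interval $P$ of each $S_j$ is now the segment between $0$ and $R_j$. So $S_j$ is a polygonal path whose corners have the form $(\alpha,\dots,\alpha,\alpha',\dots,\alpha')$, with $\{\alpha,\alpha'\}=\{z_{j-1},z_j\}$. The normal $u_\lambda$ vanishes at its two ends. At the corner with $1$, $2$, $3$ or $4$ initial entries $\alpha$, it equals $\alpha'-\alpha$ times
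\[
\frac{1-\lambda}2,\qquad1-\lambda,\qquad-\lambda,\qquad-\frac\lambda2,
\]
respectively.

Negating or reversing all coordinates if necessary, assume that $S_n$ is forward and $R_n>0$. Then $u_\lambda\le1$ on all $S_j$ with $j\le n$, and equality is possible only at the two corners
\[
X=(z_n,z_n,z_n,z_{n-1},z_{n-1})\in S_n,\qquad
Y=(\alpha,\alpha,\alpha',\alpha',\alpha')\in S_{n-1}.
\]
The point $e_3$ belongs to the hull, and $\ip{u_\lambda}{e_3}=1$. Thus $e_3=\mu X+(1-\mu)Y$ for some $\mu\in[0,1]$. Subtracting the fourth coordinate from the third gives $\mu c_n=1$, that is, $\mu=\lambda$. The fourth coordinate then gives $z_{n-1}=-Q\alpha'$, where $\alpha'\in\{z_{n-2},z_{n-1}\}$.

As $n$ was arbitrary, every $j$ satisfies $z_j=0$ or $z_j=-Qz_{j-1}$. If $z_j=0$, both alternatives for $j+1$ give $z_{j+1}=0$, which contradicts $R_{j+1}\ne0$. So the second alternative always holds. Finally, $\abs{z_n}(1+1/Q)=c_n$ gives the stated value of $\abs{z_n}$.
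\end{proof}

\subsection{Local stability}
We return to a quintuple $J$ as in Section~\ref{sec:proof}, where now $C=\CR(\gamma)\le9d$. For $W\ge1$ and $W<\tau<H-W$, put
\[
\mathcal B(\tau):=\sum_{\abs{\log t_k-\tau}\le W}\delta_k\ +\ e^{-\tau}\sum_{\log t_k<\tau-W}c_k .
\]

\begin{lemma}[Small defect implies a square wave]
\label{lem:local}
For every $\eps>0$ there is $W_0$, depending only on $\eps$, such that the following holds for all $W\ge W_0$. If $W<\tau<H-W$ and $\mathcal B(\tau)\le1/W$, then $x_{i,\tau}$ is within $\eps$ of $\mathcal W$ for every $i\in J$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $W\to\infty$. Then $\eta=1/H\to0$. Divide all times and lengths by $e^\tau$; this does not change the defects. The sweeps with $t_k\in[e^{-W},e^W]$ form the \emph{window}. Their defects add up to at most $1/W$, and the sweeps before the window have total size at most $1/W$.

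\emph{1. Minor sweeps.}
Call a sweep in the window \emph{minor} if $c_k\le b_{k-1}$, and \emph{major} otherwise. A minor sweep leaves the state unchanged and has $\delta_k\ge c_k/t_k$. The total size of the minor sweeps in any bounded time interval therefore tends to $0$.

\emph{2. Major sweeps.}
Once $1/W<\mathcal D_0$, every major sweep falls under \eqref{eq:defect}. It also satisfies $c_k>m_{k-1}$. By \eqref{eq:defect} and \eqref{eq:delta}, uniformly over the major sweeps,
\begin{equation}
\frac{t_k}{m_{k-1}}=1+o(1),\qquad r\ge Q-o(1),\qquad\rho\le Q+o(1),
\label{eq:major}
\end{equation}
where $r=a_{k-1}/b_{k-1}$ and $\rho=c_k/a_{k-1}$. The new state is $(c_k,a_{k-1})$. So $m$ is multiplied by at most $3$, and the $\rho$ of one major sweep is the $r$ of the next. For all major sweeps except the first and the last, it follows that
\begin{equation}
r=Q+o(1),\qquad\rho=Q+o(1),\qquad \frac{c_k}{t_k}=(1+o(1))(\rho+r\rho)=Q+Q^2+o(1).
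\label{eq:geometric}
\end{equation}

At the start of the window $m\le1/W$. At its end $m\ge(1-5\eta)e^W$, by \eqref{eq:service}. In view of \eqref{eq:major}, the numbers of major sweeps before and after time $1$ both tend to infinity. Number them by consecutive integers $n$, with $n=0$ for the last one whose time is at most $1$. Along a subsequence, for some $\theta>0$ and each fixed $n$, the time of the $n$th major sweep tends to $\theta Q^n$, and its size tends to $(Q+Q^2)\theta Q^n$.

\emph{3. Passage to the limit.}
By \eqref{eq:geometric} and Step~1, the total size of all sweeps up to the $n$th major one is $O(Q^n)+o(1)$, with an absolute implied constant. Bases, displacements and intervals are thus bounded for each fixed $n$. After a diagonal extraction they converge, and each orientation is eventually constant.

The minor sweeps disappear in the limit. Consequently the limit sweeps run from $z_{n-1}\one$ to $z_n\one$, with $z_n=O(Q^n)$. The same size bound confines the remote past to a small neighbourhood of $0$, so the inclusions \eqref{eq:deadline} pass to the limit. All hypotheses of Lemma~\ref{lem:equality} hold.

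By Theorem~\ref{thm:decomposition}(a), each of the five functions $x_{i,\tau}$ converges boundedly and almost everywhere on $[0,1]$ to the function equal to $z_n$ on $(\theta Q^n,\theta Q^{n+1})$. By Lemma~\ref{lem:equality}, this function is $\pm w_\theta\in\mathcal W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Take $\sigma\le9-\beta$, $W\ge W_0$ and $H>2W$. Integrating term by term gives, for each quintuple,
\[
\int_W^{H-W}\mathcal B(\tau)\,d\tau\le2W\Delta+e^{-W}E .
\]
By \eqref{eq:budget}, $\sum_iE(i)\le10dH$. Now use Lemma~\ref{lem:local}, Markov's inequality and \eqref{eq:master}. The proportion of exceptional pairs $(i,\tau)$ is at most
\[
\frac{10}H+\frac{2W}H+2W^2\left(\sigma+\frac{200}H\right)+10We^{-W}.
\]
The first two terms account for the discarded coordinates and for the ends of $[0,H]$. The sum is at most $\eps$ if we choose first $W$ large, and then $H$ large and $\sigma$ small.
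\end{proof}

\subsection{Distribution of the phases}
In the Petrie spiral the coordinates switch one after another, at a constant rate in logarithmic time. This is forced as well.

\begin{corollary}[Equidistribution of the switching times]
\label{cor:phases}
Let $\gamma_d$ be strategies in $\ell_1^d$ with $\CR(\gamma_d)/d\to\beta$. Let $\tau_d$ be scales at which all but $o(d)$ of the functions $x_{i,\tau_d}$ are within $o(1)$ of waves $w_{\theta_i}$; such scales exist by Theorem~\ref{thm:rigidity}. Then the empirical distribution of the numbers $\log\theta_i$ modulo $\log Q$ tends to the uniform distribution.
\end{corollary}

\begin{proof}
Take $\theta_i\in[1,Q^2]$, and let $\mu$ be a weak limit of their empirical distributions. Define the mean counting measure of switching times by
\[
\nu(I):=\int\#\{n\in\Z:\theta Q^n\in I\}\,d\mu(\theta).
\]
A wave that switches at time $t$ jumps by $(Q+Q^2)t$. Variation on an open interval $I\subset(0,1)$ is lower semicontinuous in $L^1$, and $\sum_i\abs{x_{i,\tau_d}'}\le\CR(\gamma_d)$. Therefore
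\[
(Q+Q^2)\int_It\,d\nu(t)\le\beta\abs I .
\]
By \eqref{eq:constants}, this says that $\nu\le dt/(t\log Q)$ on $(0,1)$. Both measures give mass $1$ to $(Q^{-2},Q^{-1}]$, so they coincide there.
\end{proof}

\section{Conclusion}
Deterministic hyperplane search in $\ell_1^d$ has ratio asymptotic to $\beta d$, and a cell made of one segment attains this constant. In every strategy that attains it, most coordinates approach exponential square waves with evenly spread switching times.

Two questions remain open. We do not know whether the best Petrie spiral is exactly optimal for each $d$, as it is for $d=1$; the Ramsey argument is informative only in very high dimension. Nor does the method give the Euclidean constant. A ratio of order $d^{3/2}$ allows the coordinates unbounded normalized variation, and Theorem~\ref{thm:decomposition} no longer applies.

\appendix
\section{Numerical inequalities}
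\label{app:numerics}
The derivative of $s(1+s)/\log s$ has the sign of $(1+2s)\log s-1-s$, which is increasing on $(1,\infty)$. Since
\[
0.60704<\log1.835<0.60705,\qquad0.6075<\log1.836<0.6076,
\]
its unique zero satisfies $1.835<Q<1.836$. Hence
\[
3.367<Q^2<3.371,\qquad Q+Q^2>5,\qquad8.569<\beta<8.578 .
\]
Using also $\log3>1.098$, $\log4.289<1.4561$ and $\log8.578<2.15$, we obtain
\[
Q^2\log3>3.69,\qquad\beta\bigl(\log(\beta/2)-1\bigr)<3.92,\qquad\beta(\log\beta-1)<10 .
\]
Finally,
\[
0.27<g(1)=1-Q+Q\log Q<0.29,\qquad
(1+Q)\left(1-\frac Q2+\frac{Q\log Q}{12}\right)<2.836\cdot0.1755<\frac12 .
\]

\begin{thebibliography}{99}\small
\bibitem{Antoniadis} A.~Antoniadis, R.~Hoeksma, S.~Kisfaludi-Bak and K.~Schewior, Online search for a hyperplane in high-dimensional Euclidean space, arXiv:2109.04340 (2021).
\bibitem{BCR} R.~A. Baeza-Yates, J.~C. Culberson and G.~J.~E. Rawlins, Searching in the plane, \emph{Inform. and Comput.} 106 (1993), 234--252.
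\bibitem{Bansal} N.~Bansal, J.~Kuszmaul and W.~Kuszmaul, A nearly tight lower bound for the $d$-dimensional cow-path problem, arXiv:2209.08427 (2022).
\bibitem{BeckNewman} A.~Beck and D.~J. Newman, Yet more on the linear search problem, \emph{Israel J. Math.} 8 (1970), 419--429.
\bibitem{BrunelSucheston} A.~Brunel and L.~Sucheston, On $B$-convex Banach spaces, \emph{Math. Systems Theory} 7 (1974), 294--299.
\bibitem{Coxeter} H.~S.~M. Coxeter, \emph{Regular Polytopes}, 3rd ed., Dover, 1973.
\bibitem{Gal} S.~Gal, Minimax solutions for linear search problems, \emph{SIAM J. Appl. Math.} 27 (1974), 17--30.
\bibitem{GhomiWenk} M.~Ghomi and J.~Wenk, Shortest closed curve to contain a sphere in its convex hull, arXiv:2209.05988 (2022). Nazarov's bound is Theorem~5.1.
\bibitem{GRS} R.~L. Graham, B.~L. Rothschild and J.~H. Spencer, \emph{Ramsey Theory}, 2nd ed., Wiley, 1990.
\bibitem{Isbell} J.~R. Isbell, An optimal search pattern, \emph{Naval Res. Logist. Quart.} 4 (1957), 357--359.
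\bibitem{KMSY} M.-Y. Kao, Y.~Ma, M.~Sipser and Y.~Yin, Optimal constructions of hybrid algorithms, \emph{J. Algorithms} 29 (1998), 142--164.
\bibitem{Koch} F.~Koch, Bellman search in arbitrary finite dimension: a self-similar cell theorem and effective computability of planar Shoreline search, arXiv:2608.29032 (2026).
\bibitem{KochHigh} F.~Koch, Bellman--Shoreline search in arbitrary dimension: exponential vector oscillators, active memory, precession, and effective computability, arXiv:2608.29060 (2026).
\bibitem{TemerevLower} A.~Temerev, A new unconditional lower bound for shoreline search, arXiv:2608.18362 (2026).
\bibitem{TemerevSpiral} A.~Temerev, The logarithmic spiral is optimal for shoreline search: a computer-assisted proof, arXiv:2609.24454 (2026).
\end{thebibliography}

\end{document}
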